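\documentclass[10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation*}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Bounded Influence in Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a convex min-cost flow problem, the correlation between two edges is the rate at which the optimal flow on one of them responds to a change of demand across the other. It depends on the costs and on the current demand. We ask how many edges can be strongly correlated with a given edge when costs and demand may be chosen anew for each of them. We prove that this number is bounded independently of the network. For costs with condition number $Q$, and for every edge of every graph, at most $(10Q^{3/2}/\delta)^{16\sqrt Q+26}$ edges can have correlation above $\delta$. The order $\sqrt Q$ of the exponent is optimal, and no such bound holds for general linear constraints. The result follows from a dimension-free maximal inequality for electrical flows. To prove it, we dominate the correlations of all admissible costs by the visit probabilities of a single loop-erased random walk, and we establish a universal bound on those probabilities.
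\end{abstract}

\section{Introduction}

Optimization problems on large networks are often solved many times. Demands and costs change from one instance to the next, while the network stays the same. It is then useful to know in advance, from the network alone, which parts of the solution a given perturbation is able to affect.

Rebeschini and Tatikonda \cite{RT} treat the sensitivity of an optimal point as a correlation. For the min-cost flow problem they prove that it decays exponentially with distance on expanders. They also observe \cite[Section 3.2]{RT} that maximizing each entry of the sensitivity matrix over the demand gives a \emph{comparison matrix}. This matrix controls finite perturbations, much as the matrix in Dobrushin's theorem controls the difference of two Gibbs measures.

Our aim is to understand the comparison matrix on an arbitrary network. At a fixed demand the sensitivity matrix is a projection, so each row has few large entries. In the comparison matrix every entry is maximized separately, and the projection structure is lost. A perturbation might be steered to one edge at one demand, to a second edge at another demand, and so on. We ask:
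\begin{quote}
\emph{To how many different edges can one perturbation be steered?}
\end{quote}
The answer is polynomial in the inverse of the correlation threshold, with no assumption on the size, degrees or expansion of the graph. We summarize the three parts of the answer here, after which Section \ref{sec:uniform} fixes the setting. The appendices contain the proofs.

\textbf{1) Locality without distance.} In Section \ref{sec:locality} we state a maximal inequality for electrical flows, in which the conductances are optimized separately for each target edge. If the costs have condition number $Q$, it assigns to each perturbation a set of at most $(10\sqrt Q/\delta)^{16\sqrt Q+26}$ edges. Outside this set no optimal flow moves by more than $\delta$ times the size of the perturbation, whatever the costs and the demand. In particular, all rows and columns of the comparison matrix are bounded in $\ell_r$ for $r>16\sqrt Q+26$.

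\textbf{2) Correlation and loop-erased random walks.} Section \ref{sec:lerw} contains the two ingredients of the proof. First, if some admissible cost makes an edge respond strongly, then a loop-erased walk that does not depend on the costs is likely to use that edge. Second, a loop-erased walk between two vertices at effective resistance $R$ uses on average at most $3R^{1/4}k^{3/4}$ out of any $k$ prescribed edges of unit conductance.

\textbf{3) Sharpness.} In Section \ref{sec:sharp} we show that the rows of the comparison matrix can be unbounded in $\ell_r$ for every $r<\frac56\sqrt Q$. This already happens on graphs of maximum degree three, with the same cost on all edges. We also show that the network structure of the constraints is needed for any bound to hold.

\begin{notation*}
Graphs are finite and may have parallel edges. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $M^+$ for the Moore--Penrose pseudoinverse, and $\one_i$ for the indicator vector of an index $i$. For a function $\phi$ on the vertices and an edge $g=(z,z')$, we put $d_g\phi:=\phi(z)-\phi(z')$ and $\bar\phi_g:=(\phi(z)+\phi(z'))/2$. A two-forest is a spanning forest with exactly two trees. An edge crosses a two-forest if its endpoints lie in different trees.
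\end{notation*}

\section{Uniform correlations}\label{sec:uniform}

Let $G=(V,E)$ be a connected graph without loops, with an arbitrary orientation of its edges. Let $A\in\R^{V\times E}$ be the incidence matrix, whose column for $e=(u,v)$ is $a_e:=\one_u-\one_v$. For a demand $b\in\operatorname{Im}(A)$, define
$$
x^\star(b):=\operatorname{argmin}\Big\{\sum_{e\in E}f_e(x_e):Ax=b\Big\}.
$$
Fix $Q\ge1$. As in the well-conditioned setting of \cite[Section 5.3]{RT}, we call the costs \emph{admissible} if they are twice continuously differentiable and, for some $\beta>0$, satisfy $\beta/Q\le f_e''\le\beta$ for all $e\in E$.

The correlation between two edges $e,g$ at demand $b$ is the derivative $\nabla_gx^\star(b)_e$ of $x^\star(b)_e$ in the direction $a_g$. It exists and is continuous in $b$ by \cite[Theorem 1]{RT}. For perturbations along edges, the comparison matrix is
$$
\D_{eg}:=\sup_{b\in\operatorname{Im}(A)}|\nabla_gx^\star(b)_e|.
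$$
It is the entrywise smallest matrix for which $|x^\star(b+Ay)_e-x^\star(b)_e|\le\sum_g\D_{eg}|y_g|$ holds for all $b$, $y$ and $e$.

For conductances $c\in[1,Q]^E$, let $C:=\operatorname{diag}(c)$, $L_c:=ACA^T$ and
$$
K^c:=CA^TL_c^+A.
$$
Thus $K^cy$ is the electrical flow with demand $Ay$. We write $L:=AA^T$ for the unweighted Laplacian. The next standard observation reduces finite perturbations to electrical flows.

\begin{lemma}[Finite perturbations]\label{lem:secant}
For all admissible costs, $b\in\operatorname{Im}(A)$ and $y\in\R^E$, there is $c\in[1,Q]^E$ such that $x^\star(b+Ay)-x^\star(b)=K^cy$.
\end{lemma}

The matrix $C^{-1/2}K^cC^{1/2}$ is an orthogonal projection. Hence
\begin{equation}\label{eq:basic}
\|K^c\|\le\sqrt Q,\qquad |K^c_{eg}|\le Q\,|K^c_{ge}|.
\end{equation}
For a fixed $c$, at most $Q/\delta^2$ entries of a row or column exceed $\delta$ in absolute value. The position of these entries depends on $c$, which leads to the following definition.

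\begin{definition}[Maximal correlation]
For $y\in\R^E$ and $e\in E$, let
$$
(\M y)_e:=\max_{c\in[1,Q]^E}\ \sum_{g\in E}|K^c_{eg}|\,|y_g|.
$$
\end{definition}

\section{Locality without distance}\label{sec:locality}

Throughout, let $s:=16\sqrt Q+26$. The following is our main result. It is proved, together with Lemma \ref{lem:secant} and the two corollaries below, in Appendix \ref{app:maximal}.

\begin{theorem}[Maximal inequality]\label{thm:main}
For every connected graph, every $y\in\R^E$ and every $\delta>0$,
$$
\big|\{e\in E:(\M y)_e>\delta\|y\|\}\big|\le\bigg(\frac{10\sqrt Q}{\delta}\bigg)^{s}.
$$
\end{theorem}

We measure a perturbation $p\in\operatorname{Im}(A)$ by its energy norm $\|p\|_*:=\min\{\|y\|:Ay=p\}$. Note that $\|a_g\|_*\le1$ for each edge $g$.

\begin{corollary}[Influence sets]\label{cor:sets}
Let $\delta>0$.
\begin{enumerate}[(i)]
\item For each $p\in\operatorname{Im}(A)$ there is a set $N$ of at most $(10\sqrt Q/\delta)^s$ edges such that, for all admissible costs, all demands $b$ and all $e\notin N$,
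$$
|x^\star(b+p)_e-x^\star(b)_e|\le\delta\|p\|_*.
$$
\item For each $\ell\in\R^E$ there is a set $N'$ of at most $(10Q^{3/2}/\delta)^s$ edges such that, for all admissible costs, all demands $b$, all $t\in\R$ and all $g\notin N'$,
$$
|\ell^Tx^\star(b+ta_g)-\ell^Tx^\star(b)|\le\delta\,|t|\,\|\ell\|.
$$
\end{enumerate}
\end{corollary}

Both sets are chosen before the costs and the demand are known. The vectors $p$ and $\ell$ may be spread over the whole network. Taking them to correspond to single edges answers the question in the introduction.

\begin{corollary}[Comparison matrix]\label{cor:matrix}
For all admissible costs, each row and each column of $\D$ has at most $(10Q^{3/2}/\delta)^s$ entries larger than $\delta$. For $r>s$, the $\ell_r$-norms of the rows and columns are bounded by a constant that depends only on $r$ and $Q$.
\end{corollary}

To our knowledge it was not known that these counts admit any bound independent of the graph. Earlier decay estimates that are uniform in the costs use geometric assumptions. Exponential decay is obtained from a spectral gap in \cite[Theorem 4]{RT}, and from uniform regularity conditions for general graph-structured programs in \cite{SAZ}. On graphs with volume doubling and a Poincar\'e inequality, uniform regularity of potentials follows from the Harnack inequality of \cite{Del}.

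On arbitrary graphs, the closest results concern the localization of electrical flows. For a fixed $c$, the entrywise absolute value of $C^{-1/2}K^cC^{1/2}$ has norm $O(\log^2|V|)$ by \cite{SRS}, and this was improved to the optimal $O(\log|V|)$ in \cite{GNS}. Those bounds are in $\ell_2$, grow with the graph, and use one set of conductances for all entries. Theorem \ref{thm:main} is independent of the graph and has the maximum over $c$ inside. Section \ref{sec:sharp} shows that the price, a larger exponent, cannot be avoided.

\begin{remark}[Distance and energy]\label{rem:distance}
In a cycle of length four, replace each of two opposite edges by $m$ parallel paths of length $m$, and use unit conductances. Each bundle has resistance one. The two remaining edges are at distance $m$ and have correlation $1/4$ in absolute value. Moreover, a unit perturbation across one of them spreads energy $1/8$ evenly over the $2m^2$ edges of the bundles. So the set $N$ in Corollary \ref{cor:sets} cannot be taken to be a ball of bounded radius, and the entrywise bound outside $N$ cannot be replaced by an $\ell_2$ bound.
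\end{remark}

\section{Correlation and loop-erased random walks}\label{sec:lerw}

Consider a connected graph with positive conductances and two distinct vertices $o,o'$. Let $\T$ be a random spanning tree, with probability proportional to the product of its conductances, and let
$$
\chi_e:=\mathbf P(e\text{ lies on the path from $o$ to $o'$ in }\T).
$$
This path has the law of the loop-erased random walk from $o$ to $o'$ \cite{Wil}.

\subsection{One walk for all costs}

Let $y\in\R^E$ with $\|y\|=1$, and let $0<\varepsilon\le1$. Define a probability vector on $V$ by
$$
\mu_z:=\frac12\sum_{g\ni z}y_g^2.
$$
The \emph{probe network} $G_{y,\varepsilon}$ consists of $G$ with unit conductances, together with two new vertices $o,o'$. Each new vertex is joined to every $z$ with $\mu_z>0$ by an edge of conductance $\varepsilon\mu_z/2$. The potential equal to $1$ at $o$, $-1$ at $o'$ and $0$ on $V$ is harmonic on $V$. So the effective resistance between $o$ and $o'$ is $4/\varepsilon$. Put
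$$
\gamma:=\frac1{1+\sqrt Q}.
$$

\begin{theorem}[Domination by a loop-erased walk]\label{thm:domination}
Let $\chi$ be computed in $G_{y,\varepsilon}$. For every $e\in E$,
$$
(\M y)_e^2\le68\,Q\Big(\frac{\chi_e}{2\varepsilon}\Big)^{\gamma/2}+12\,\varepsilon.
$$
\end{theorem}

The proof is in Appendix \ref{app:domination}. By Kirchhoff's formula, a unit electrical current is a signed average of tree paths for the \emph{same} conductances. In Theorem \ref{thm:domination} the conductances on the two sides may differ on every edge, so the two tree measures can be almost mutually singular.

We therefore compare survival probabilities instead. A strong response at $e$ produces two disjoint regions, one for each endpoint of $e$, in which a walk can travel from that endpoint to the support of $y$. A weighted energy estimate, in the spirit of Agmon's method \cite{Agm}, shows that this remains true for unit conductances with a polynomial loss. Two walks that stay in disjoint regions do not meet, and Wilson's algorithm turns this into a lower bound on $\chi_e$.

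\subsection{A universal bound on visits}

\begin{theorem}[Visits of a loop-erased walk]\label{thm:visits}
In a connected graph with positive conductances, let $R$ be the effective resistance between $o$ and $o'$. For every set $S$ of edges of unit conductance,
$$
\sum_{e\in S}\chi_e\le3\,R^{1/4}|S|^{3/4}.
$$
In particular, for $\eta>0$, at most $81R/\eta^4$ edges of unit conductance have $\chi_e>\eta$.
\end{theorem}

For example, in an unweighted graph the expected distance in the uniform spanning tree between the endpoints of any edge is at most $3|E|^{3/4}$.

The proof is in Appendix \ref{app:trees}. It starts from the formula of Liu and Chow \cite{LC} for the number of two-forests, in the form given by Kassel and Wilson \cite{KW}. Richman, Shokrieh and Wu \cite{RSW} use such a formula to bound the mean cut size of a random two-forest. We apply it after deleting edges outside the tree at random, a device familiar from the sampling method of Clarkson and Shor \cite{CS}. Varying the deletion rate gives a differential inequality, and then a polynomial tail bound for the sizes of fundamental cuts.

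Theorems \ref{thm:domination} and \ref{thm:visits} also identify the exceptional edges in Theorem \ref{thm:main}. For $\delta\le10\sqrt Q$ and $\varepsilon=\delta^2/(100Q)$, they lie in
\begin{equation}\label{eq:N}
N:=\big\{e\in E:\chi_e>3\sqrt2\,\varepsilon^{1+2/\gamma}\big\}.
\end{equation}
They can therefore be located by sampling loop-erased walks, without any optimization over conductances.

\section{Sharpness}\label{sec:sharp}

The next result shows that steering occurs for one fixed cost function and one fixed base demand. The proof is in Appendix \ref{app:lower}.

\begin{theorem}[Steering in a binary tree]\label{thm:lower}
Let $Q\ge1$, and let $k\ge2$ be a power of two. There are a graph of maximum degree three, admissible costs that are identical on all edges, an edge $e$, and $k$ edges $g$, each of which satisfies
$$
\D_{eg}\ge|x^\star(a_g)_e-x^\star(0)_e|\ge\tfrac15\,k^{-6/(5\sqrt Q)}.
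$$
\end{theorem}

Let $r^\star(Q)$ be the infimum of the exponents $r$ for which the rows of $\D$ are bounded in $\ell_r$, uniformly over graphs and admissible costs. Corollary \ref{cor:matrix} and Theorem \ref{thm:lower} give
$$
\tfrac56\sqrt Q\ \le\ r^\star(Q)\ \le\ 16\sqrt Q+26.
$$
The same dependence on $Q$ appears in the optimal H\"older exponent $1/\sqrt Q$ for planar elliptic equations with ellipticity ratio $Q$ \cite{PS}.

Theorem \ref{thm:lower} also separates two notions from \cite[Section 4.2]{RT}. \emph{Set-to-point} bounds control the effect of one perturbation on many edges, and \emph{point-to-set} bounds control the effects of many separate perturbations on one edge. For infinitesimal perturbations at a given demand, both hold in $\ell_2$ by \eqref{eq:basic}. For finite perturbations the first still holds in $\ell_2$, by Lemma \ref{lem:secant}. The second fails in $\ell_2$ once $Q\ge6$, and its correct exponent has order $\sqrt Q$.

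\begin{remark}[General constraints]\label{rem:hadamard}
The definitions of $K^c$ and $\M$, and the bounds \eqref{eq:basic}, apply to any matrix $A$. Theorem \ref{thm:main} has no analogue in that generality when $Q>1$. Let $A=(I,H)$, where $H_{il}=2^{-d/2}(-1)^{i\cdot l}$ for $i,l\in\mathbb F_2^d$. Given $j\ne0$, take $c=1$ on the first block and $c_l=\frac{Q+1}2+\frac{Q-1}2(-1)^{j\cdot l}$ on the second. Then $ACA^T=\frac{Q+3}2I+\frac{Q-1}2P_j$, where $P_j$ is translation by $j$. Since $P_j^2=I$, the entry of $K^c$ indexed by $j$ and $0$ in the first block has absolute value $\frac{Q-1}{4(Q+1)}$. Thus $2^d-1$ entries of $\M\one_0$ are at least this large.
\end{remark}

\section{Conclusions}

On a general network, correlations need not decay with distance. We have shown that they always decay with rank, uniformly over well-conditioned costs and over demands, and that the critical summability exponent has order $\sqrt Q$. We have not determined its leading constant. Our bounds say where a large response can occur, but they do not give a local procedure for computing that response. It would also be interesting to find the best exponent of $|S|$ in Theorem \ref{thm:visits}, and to decide whether Theorem \ref{thm:main} extends to all totally unimodular matrices.

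\begin{thebibliography}{99}

\bibitem{Agm}
S.~Agmon, \emph{Lectures on exponential decay of solutions of second-order elliptic equations}, Princeton University Press, 1982.

\bibitem{Cha}
S.~Chaiken, \emph{A combinatorial proof of the all minors matrix tree theorem}, SIAM J. Algebraic Discrete Methods \textbf{3} (1982), 319--329.

\bibitem{CS}
K.~L. Clarkson and P.~W. Shor, \emph{Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. \textbf{4} (1989), 387--421.

\bibitem{Del}
T.~Delmotte, \emph{In\'egalit\'e de Harnack elliptique sur les graphes}, Colloq. Math. \textbf{72} (1997), 19--37.

\bibitem{GNS}
O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, \emph{A tight bound on localization of electrical flows}, preprint, 2026.

\bibitem{KW}
A.~Kassel and D.~B. Wilson, \emph{The looping rate and sandpile density of planar graphs}, Amer. Math. Monthly \textbf{123} (2016), 19--39.

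\bibitem{LC}
C.~J. Liu and Y.~Chow, \emph{Enumeration of forests in a graph}, Proc. Amer. Math. Soc. \textbf{83} (1981), 659--662.

\bibitem{LP}
R.~Lyons and Y.~Peres, \emph{Probability on trees and networks}, Cambridge University Press, 2016.

\bibitem{PS}
L.~C. Piccinini and S.~Spagnolo, \emph{On the H\"older continuity of solutions of second order elliptic equations in two variables}, Ann. Scuola Norm. Sup. Pisa \textbf{26} (1972), 391--402.

\bibitem{RT}
P.~Rebeschini and S.~Tatikonda, \emph{Locality in network optimization}, arXiv:1509.06246.

\bibitem{RSW}
H.~Richman, F.~Shokrieh, and C.~Wu, \emph{Counting two-forests and random cut size via potential theory}, preprint, 2023.

\bibitem{SRS}
A.~Schild, S.~Rao, and N.~Srivastava, \emph{Localization of electrical flows}, Proc. SODA, 2018; arXiv:1708.01632.

\bibitem{SAZ}
S.~Shin, M.~Anitescu, and V.~M. Zavala, \emph{Exponential decay of sensitivity in graph-structured nonlinear programs}, SIAM J. Optim. \textbf{32} (2022), 1156--1183.

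\bibitem{Wil}
D.~B. Wilson, \emph{Generating random spanning trees more quickly than the cover time}, Proc. STOC, 1996, pp.~296--303.

\end{thebibliography}

\appendix

\section{Spanning trees and two-forests}\label{app:trees}

The weight of a forest is the product of its conductances. We use three classical facts about connected weighted graphs; see \cite[Chapter 4]{LP}, \cite{Cha} and \cite{Wil}.

\begin{enumerate}[(F1)]
\item \emph{Kirchhoff's formula.} The total weight of the two-forests that separate $o$ from $o'$, divided by the total weight of the spanning trees, is the effective resistance between $o$ and $o'$. For unit conductances, the resistance $R_e$ between the endpoints of $e$ therefore equals $\mathbf P(e\in\T)$.
\item \emph{Matrix-tree theorem.} Delete from the Laplacian the rows and columns of a nonempty vertex set $Z$. The determinant of the resulting matrix is the total weight of the spanning forests in which every tree contains exactly one vertex of $Z$.
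\item \emph{Wilson's algorithm.} Start from $Z$ and process the vertices in any order. From each vertex run an independent random walk until it hits the current forest, and add its loop-erasure. The result is a forest as in (F2), with probability proportional to its weight.
\end{enumerate}

In the next two lemmas all conductances equal one. Loops are allowed, and a loop has $R_e=0$. The first lemma is known \cite{LC,KW,RSW}, and we include its short proof.

\begin{lemma}[Number of two-forests]\label{lem:forests}
If a connected graph has $\kappa_1$ spanning trees and $\kappa_2$ two-forests, then $\kappa_2/\kappa_1\ge\frac14\sum_eR_e^2$.
\end{lemma}

\begin{proof}
Fix a root. Let $\Gamma$ be the inverse of the Laplacian with the root's row and column deleted, extended by zeros at the root. In a two-forest, call the tree without the root the free tree. By (F2) and Jacobi's formula for the minors of an inverse, a vertex $u$ belongs to the free tree in $\kappa_1\Gamma_{uu}$ two-forests. Likewise, an edge $(u,v)$ belongs to the free tree in $\kappa_1(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2)$ two-forests, because deleting it leaves three trees that separate $u$, $v$ and the root. For loops and for edges at the root, both sides of this count vanish. A tree has one more vertex than it has edges, so
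$$
\frac{\kappa_2}{\kappa_1}=\sum_u\Gamma_{uu}-\sum_{e=(u,v)}(\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2).
$$
For $e=(u,v)$ put $\xi_e:=\Gamma_{uu}-\Gamma_{uv}$ and $\zeta_e:=\Gamma_{vv}-\Gamma_{uv}$, so that $\xi_e+\zeta_e=R_e$. If $u$ is not the root, the Laplacian of $\Gamma_{u\,\cdot}$ at $u$ equals one. Hence $\sum_u\Gamma_{uu}=\sum_{e=(u,v)}(\Gamma_{uu}\xi_e+\Gamma_{vv}\zeta_e)$. Substituting,
$$
\frac{\kappa_2}{\kappa_1}=\sum_e(\xi_e^2-\xi_e\zeta_e+\zeta_e^2)\ge\frac14\sum_e(\xi_e+\zeta_e)^2.
$$
\end{proof}

\begin{lemma}[Tail of the fundamental cuts]\label{lem:cuts}
Let $\T$ be a uniform spanning tree of a connected graph $H$ with $k$ edges. For $e\in\T$, let $n_e$ be the number of edges other than $e$ that cross $\T-e$. For $0<q\le1$,
$$
\omega(q):=\E\sum_{e\in\T}\big(1-(1-q)^{n_e}\big)\le2kq^{1/3}.
$$
\end{lemma}

\begin{proof}
Let $k'$ be the number of edges outside $\T$, which is not random. Keep each of them independently with probability $q$, and let $H_q$ consist of $\T$ and the kept edges. The probability of a given outcome $H_q$, conditionally on $\T$, is the same for all spanning trees $\T$ of $H_q$. So, given $H_q$, the tree $\T$ is uniform in $H_q$.

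Let $n'_e$ be the number of kept edges that cross $\T-e$. The bridges of $H_q$ are the edges $e\in\T$ with $n'_e=0$. Contract them to obtain a graph $H'$. Given $H_q$, the other edges of $\T$ form a uniform spanning tree of $H'$. Let $m$ be their number, and let $m'$ be the number of kept edges. Both are determined by $H_q$, and $\E m=\omega(q)$ and $\E m'=qk'$.

A two-forest of $H'$ crossed by $j$ edges arises in exactly $j$ ways by deleting an edge $e$ from a spanning tree, and each time $1+n'_e=j$. By (F1), the resistances $R_e$ in $H'$ sum to $m$. Lemma \ref{lem:forests} and the inequality $R_e^2\ge2R_e-1$ now give
\begin{equation}\label{eq:thinned}
\E\bigg[\sum_{e\in\T:\,n'_e\ge1}\frac1{1+n'_e}\ \bigg|\ H_q\bigg]
=\frac{\kappa_2(H')}{\kappa_1(H')}\ge\frac{2m-(m+m')}4=\frac{m-m'}4.
\end{equation}
Given $\T$, the variable $n'_e$ is binomial with parameters $n_e$ and $q$. Therefore
$$
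\E\bigg[\frac{\one\{n'_e\ge1\}}{1+n'_e}\ \bigg|\ \T\bigg]=\frac1q\int_0^q(1-t)^{n_e}\,dt-(1-q)^{n_e}.
$$
Write $\Omega(q):=\int_0^q\omega(t)\,dt$. Taking expectations in \eqref{eq:thinned}, we get
$$
\omega(q)-\frac{\Omega(q)}q\ge\frac{\omega(q)-qk'}4,
\qquad\text{that is,}\qquad
\big(q^{-4/3}\Omega(q)\big)'\ge-\frac{k'}3\,q^{-1/3}.
$$
Integrate from $q$ to $1$ and use $\Omega(1)\le k-k'$. This yields $q^{-4/3}\Omega(q)\le k-k'+k'/2\le k$. Finally, $\omega$ is concave and $\omega(0)=0$, so $\omega(q)\le2\Omega(q)/q\le2kq^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:visits}]
Let $k:=|S|$. The claim is trivial if $k\le R$, so assume $k>R$. For $e\in\T\cap S$, let $n_e$ count the edges of $S\setminus\{e\}$ that cross $\T-e$.

Condition on $\T\setminus S$, contract its edges, and delete all other edges outside $S$. The result is a connected graph with edge set $S$, in which $\T\cap S$ is a uniform spanning tree. This operation preserves the numbers $n_e$. By Lemma \ref{lem:cuts},
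$$
\E\sum_{e\in\T\cap S}\big(1-(1-q)^{n_e}\big)\le2kq^{1/3}.
$$

Let $\mathcal P$ be the path from $o$ to $o'$ in $\T$. Deleting an edge $e\in\mathcal P\cap S$ gives a two-forest that separates $o$ from $o'$ and has the same weight as $\T$. If this forest is crossed by $j$ edges of $S$, it arises from exactly $j$ pairs $(\T,e)$, each with $n_e=j-1$. For $j\ge1$ we have $j(1-q)^{j-1}\le\sum_{i<j}(1-q)^i\le1/q$. So (F1) gives
$$
\E\sum_{e\in\mathcal P\cap S}(1-q)^{n_e}\le\frac Rq.
$$
Adding the two bounds, $\sum_{e\in S}\chi_e=\E|\mathcal P\cap S|\le2kq^{1/3}+R/q$. The choice $q=(R/k)^{3/4}$ proves the first claim. For the second, apply the first to the set of edges of unit conductance with $\chi_e>\eta$.
\end{proof}

\section{Change of conductances}\label{app:domination}

Recall that $\gamma=1/(1+\sqrt Q)$, so that $\gamma\le1/2$ and $Q+1\le\gamma^{-2}$. The following inequality involves both the weighted and the unweighted Laplacian.

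\begin{lemma}[Weighted energy estimate]\label{lem:energy}
For all $c\in[1,Q]^E$, $\phi:V\to\R$ and $h:V\to(0,\infty)$,
$$
\frac14\sum_{g\in E}\frac{(d_g\phi)^2}{\bar h_g^{\,\gamma}}
\le\sum_{z\in V}\bigg(\frac{\phi\,L_c\phi}{h^{\gamma}}-\frac{\phi^2\,Lh}{2h^{1+\gamma}}\bigg)(z).
$$
\end{lemma}

\begin{proof}
Identify each edge with $[0,1]$ and extend $\phi$ and $h$ linearly along it. Their derivatives are constant on each edge. By summation by parts, the right-hand side equals
$$
\sum_{g\in E}\int_g\Big(c_g\,\phi'\,(\phi h^{-\gamma})'-\tfrac12\,h'\,(\phi^2h^{-1-\gamma})'\Big).
$$
With $X:=\phi'$ and $Y:=\phi h'/h$, the integrand is
$$
h^{-\gamma}\Big(c_gX^2-(1+\gamma c_g)XY+\frac{1+\gamma}2Y^2\Big)
\ge h^{-\gamma}X^2\bigg(c_g-\frac{(1+\gamma c_g)^2}{2(1+\gamma)}\bigg),
$$
where we minimized over $Y$. The last factor is concave in $c_g$. It equals $(1-\gamma)/2$ at $c_g=1$ and $(1-\gamma)/(2\gamma^2)$ at $c_g=\gamma^{-2}$. It is therefore at least $1/4$ on $[1,Q]$. Jensen's inequality gives $\int_gh^{-\gamma}\ge\bar h_g^{-\gamma}$, which completes the proof.
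\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domination}]
Fix $e=(u,v)$ and let $c$ attain the maximum in $\theta:=(\M y)_e$. We may assume $\theta>0$.

\medskip\noindent\textbf{Two disjoint regions.}
Let $\Phi:=c_eL_c^+a_e$. Then $K^c_{eg}=d_g\Phi$ and $L_c\Phi=c_e(\one_u-\one_v)$. By the maximum principle, $\Phi(v)\le\Phi\le\Phi(u)$. Also $\Phi(u)-\Phi(v)\le1$, since the effective resistance between $u$ and $v$ is at most $1/c_e$. For every $t\in\R$,
$$
|d_g\Phi|=|d_g(\Phi-t)_+|+|d_g(t-\Phi)_+|.
$$
As $t$ goes from $\Phi(v)$ to $\Phi(u)$, the sum $\sum_g|y_g||d_g(\Phi-t)_+|$ goes continuously from $\theta$ to $0$. We can thus choose $t\in(\Phi(v),\Phi(u))$ with
\begin{equation}\label{eq:half}
\sum_g|y_g|\,|d_g(\Phi-t)_+|=\sum_g|y_g|\,|d_g(t-\Phi)_+|=\frac\theta2.
\end{equation}
The sets $U:=\{\Phi>t\}$ and $U':=\{\Phi<t\}$ are disjoint, with $u\in U$ and $v\in U'$. Let $\pi$ be the probability that the random walk on $G_{y,\varepsilon}$ started at $u$ reaches $\{o,o'\}$ before $V\setminus U$. Define $\pi'$ in the same way with $v$ and $U'$.

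\medskip\noindent\textbf{Survival in each region.}
We claim that
\begin{equation}\label{eq:survival}
\theta^2\le68\,Q(\pi/\varepsilon)^\gamma+12\,\varepsilon.
\end{equation}
Put $\phi:=(\Phi-t)_+$. It vanishes outside $U$ and satisfies $0\le\phi\le\phi(u)\le1$. Since $\phi\ge\Phi-t$ with equality on $U$,
\begin{equation}\label{eq:sub}
L_c\phi\le L_c\Phi\le Q\one_u\quad\text{on }U.
\end{equation}
Let $B:=L+\varepsilon\operatorname{diag}(\mu)$. This matrix is positive definite. Let $h_0$ be the function that vanishes outside $U$ and solves $Bh_0=\one_u$ on $U$. By the maximum principle, $h_0\ge0$.

Let $P(z)$ be the probability that the walk from $z\in V$ reaches $\{o,o'\}$ before $V\setminus U$. Then $P$ vanishes outside $U$ and $BP=\varepsilon\mu$ on $U$. Hence
\begin{equation}\label{eq:pi}
\pi=P(u)=P^TBh_0=\varepsilon\,\mu^Th_0.
\end{equation}
By \eqref{eq:sub}, $\phi^TB\phi\le\phi^TL_c\phi+\varepsilon\phi(u)^2\le(Q+1)\phi(u)$. The Cauchy--Schwarz inequality for $B$ gives
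$$
\phi(u)^2=(\phi^TBh_0)^2\le(\phi^TB\phi)\,h_0(u),
$$
and so $h_0(u)\ge\phi(u)/(Q+1)$.

Take any $\tau>\pi/\varepsilon$ and apply Lemma \ref{lem:energy} with $h:=h_0+\tau$. Only vertices of $U$ contribute to its right-hand side. By \eqref{eq:sub}, the first terms sum to at most
$$
Q\,\phi(u)\,h_0(u)^{-\gamma}\le Q(Q+1)^\gamma\le Q\gamma^{-2\gamma}\le3Q.
$$
On $U$ we have $-Lh=\varepsilon\mu h_0-\one_u\le\varepsilon\mu h$, with products taken pointwise. So the second terms sum to at most $\varepsilon\tau^{-\gamma}/2$. We obtain
$$
\sum_g(d_g\phi)^2\,\bar h_g^{-\gamma}\le12Q+2\varepsilon\tau^{-\gamma}.
$$
By concavity, the definition of $\mu$ and \eqref{eq:pi},
$$
\sum_gy_g^2\,\bar h_g^{\,\gamma}\le\Big(\sum_gy_g^2\,\bar h_g\Big)^\gamma=(\mu^Th)^\gamma\le(2\tau)^\gamma\le\sqrt2\,\tau^\gamma.
$$
These two bounds, \eqref{eq:half} and the Cauchy--Schwarz inequality give $\theta^2/4\le\sqrt2\,(12Q\tau^\gamma+2\varepsilon)$. Letting $\tau\downarrow\pi/\varepsilon$ proves \eqref{eq:survival}. The same argument applied to $(t-\Phi)_+$ proves \eqref{eq:survival} with $\pi'$ in place of $\pi$.

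\medskip\noindent\textbf{From walks to trees.}
Run Wilson's algorithm on $G_{y,\varepsilon}$ with $Z=\{o,o'\}$, starting with $u$ and then $v$. With probability $\pi$, the first walk stays in $U$ until it jumps to $Z$. Given this, with probability $\pi'/2$ the second walk stays in $U'$ until it jumps to the other vertex of $Z$. Here we use that $U\cap U'=\varnothing$ and that $o,o'$ are attached to $V$ in the same way. So $e$ crosses the resulting two-forest with probability at least $\pi\pi'/2$.

Adding $e$ is a weight-preserving bijection from the two-forests that separate $o$ from $o'$ and are crossed by $e$, to the spanning trees whose path from $o$ to $o'$ contains $e$. By (F1) and (F3),
$$
\chi_e\ge\frac4\varepsilon\cdot\frac{\pi\pi'}2,
\qquad\text{so}\qquad
\frac{\min\{\pi,\pi'\}}\varepsilon\le\Big(\frac{\chi_e}{2\varepsilon}\Big)^{1/2}.
$$
Applying \eqref{eq:survival} to the smaller of $\pi$ and $\pi'$ proves the theorem.
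\end{proof}

\section{Maximal inequality}\label{app:maximal}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\|y\|=1$. By \eqref{eq:basic}, all entries of $\M y$ are at most $\sqrt Q$, so we may also assume $\delta\le10\sqrt Q$. Let $\varepsilon:=\delta^2/(100Q)\le1$, and let $N$ be the set in \eqref{eq:N}. The edges of $E$ have unit conductance in $G_{y,\varepsilon}$. Theorem \ref{thm:visits} with $R=4/\varepsilon$ gives
$$
|N|\le\frac{81\cdot4/\varepsilon}{324\,\varepsilon^{4+8/\gamma}}=\varepsilon^{-(8\sqrt Q+13)}=\bigg(\frac{10\sqrt Q}\delta\bigg)^s.
$$
For $e\notin N$ we have $\chi_e/(2\varepsilon)\le(3/\sqrt2)\,\varepsilon^{2/\gamma}$. Since $\gamma\le1/2$, Theorem \ref{thm:domination} yields
$$
(\M y)_e^2\le68\,(3/\sqrt2)^{1/4}\,Q\varepsilon+12\varepsilon\le(83Q+12)\varepsilon\le\delta^2.
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:secant}]
Let $x:=x^\star(b)$, $x':=x^\star(b+Ay)$ and $\Delta:=x'-x$. By the mean value theorem, $f_e'(x'_e)-f_e'(x_e)=\beta\Delta_e/c_e$ for some $c_e\in[1,Q]$. At each optimum the gradient of the cost lies in $\operatorname{Im}(A^T)$. Hence $\Delta=CA^T\nu$ for some $\nu\in\R^V$. The equation $A\Delta=Ay$ reads $L_c\nu=Ay$, so $\nu$ differs from $L_c^+Ay$ by a constant. Thus $\Delta=K^cy$.
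\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:sets} and \ref{cor:matrix}]
For (i), choose $y$ with $Ay=p$ and $\|y\|=\|p\|_*$. By Lemma \ref{lem:secant}, the flow on $e$ changes by at most $(\M y)_e$, and Theorem \ref{thm:main} applies. For (ii), Lemma \ref{lem:secant} and \eqref{eq:basic} bound the change by
$$
|t|\sum_e|\ell_e|\,|K^c_{eg}|\le Q\,|t|\,(\M\ell)_g.
$$
Apply Theorem \ref{thm:main} with $\delta/Q$ in place of $\delta$.

Letting $t\to0$ in Lemma \ref{lem:secant} with $y=t\one_g$ shows that $\D_{eg}\le\max_c|K^c_{eg}|$. Therefore $\D_{eg}\le(\M\one_g)_e$ and $\D_{eg}\le Q(\M\one_e)_g$. Theorem \ref{thm:main} gives the count in Corollary \ref{cor:matrix}. It follows that the $k$-th largest entry of a row or column is at most $10Q^{3/2}k^{-1/s}$, and the $r$-th powers of these bounds are summable for $r>s$.
\end{proof}

\section{Steering in a binary tree}\label{app:lower}

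\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k=2^n$ and take two copies $B^+,B^-$ of the complete binary tree of depth $n$. Orient $B^+$ away from its root and $B^-$ toward its root. Add an edge from each leaf of $B^+$ to its copy in $B^-$; these are the $k$ edges $g$. Add an edge $e$ from the root of $B^-$ to the root of $B^+$. We first give every edge the piecewise quadratic cost
$$
f(x)=\begin{cases}x^2/2,&x\ge0,\\ x^2/(2Q),&x<0,\end{cases}
$$
and smooth it at the end.

\medskip\noindent\textbf{The optimal flow.}
Fix a leaf edge $g$. Let $z_0,\dots,z_n$ be the path in $B^+$ from the root to the tail of $g$. Give conductance $Q$ to this path, to its copy in $B^-$ and to $e$, and conductance $1$ to all other edges. Consider the electrical flow with demand $a_g$.

By symmetry its potential can be chosen to change sign when $B^+$ and $B^-$ are exchanged. We may therefore regard the midpoints of $e$ and of the leaf edges as grounded. In $B^+$ the potential is then nonnegative, and current flows away from $z_n$. It follows that the flow runs against the orientation on the edges of conductance $Q$, and with the orientation on the others. On every edge, $f'$ of the flow thus equals the potential difference. These are the optimality conditions, so this flow is $x^\star(a_g)$.

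\medskip\noindent\textbf{The current at the root.}
Let $\psi_i$ be the potential at $z_i$. Let $J_0=2Q\psi_0$ be the magnitude of the current through $e$, and for $i\ge1$ let $J_i$ be the current from $z_i$ to $z_{i-1}$. A leaf has conductance $2$ to the ground. By induction on its depth, each side branch of the path, including its first edge, has conductance at most $2/3$ to the ground. Hence, for $0\le i<n$,
$$
J_{i+1}\le J_i+\tfrac23\psi_i,\qquad\psi_{i+1}=\psi_i+J_{i+1}/Q,
$$
and $1=J_n+2\psi_n$. Let $\rho:=\exp\sqrt{2/(3Q)}$. Then $(\rho-1)^2/\rho\ge(\log\rho)^2=2/(3Q)$. We claim that
$$
J_i\le J_0\rho^i,\qquad\psi_i\le\tfrac32(\rho-1)J_0\rho^i.
$$
For $i=0$ this holds because $\frac32(\rho-1)\ge\sqrt{3/(2Q)}\ge1/(2Q)$. The induction step follows from the two recursions and the inequality $\rho/Q\le\frac32(\rho-1)^2$. Since $\rho<7/3$, we obtain $1\le(3\rho-2)J_0\rho^n<5J_0\rho^n$. Since $\sqrt{2/3}<\frac65\log2$, this gives
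$$
J_0>\tfrac15\,k^{-6/(5\sqrt Q)}.
$$

\medskip\noindent\textbf{Smoothing.}
For $\sigma>0$, choose $f_\sigma$ with $f_\sigma(0)=f_\sigma'(0)=0$ and with a continuous second derivative that takes values in $[1/Q,1]$, equals $1/Q$ on $(-\infty,0]$ and equals $1$ on $[\sigma,\infty)$. These costs are admissible and have $x^\star(0)=0$. Since $|f_\sigma'-f'|\le\sigma$, strong convexity shows that each minimizer $x^\star(a_g)$ moves by at most $Q\sigma\sqrt{|E|}$. For small $\sigma$ the bound on $|x^\star(a_g)_e|$ therefore persists for all $k$ edges $g$. Finally, $\D_{eg}\ge|x^\star(a_g)_e-x^\star(0)_e|$ by the mean value theorem.
\end{proof}

\end{document}
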